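# Linear causal disentanglement with the fewest interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear causal disentanglement, $p$ observed variables are linear combinations of $q$ latent variables that follow a linear causal model. Leyes Carreno, Meroni and Seigal proved that, for non-Gaussian errors, $q$ single-node perfect interventions identify a generic model, even when $q>p$. We let each intervention act on an unknown set of nodes and determine how many are then needed. For $q>2p$ the answer is exactly $\lceil (q+2)/p\rceil$, and for $q\le p$ it is one. The lower bound holds even if the targets and the latent graph are known. The upper bound comes from a rank criterion for arbitrary families of target sets, proved with higher-order cumulants and matroid partition. For graphs of bounded out-degree, we determine the optimal number of interventions up to an absolute constant factor.

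**MSC classes.** 05B35, 15A69, 62H22, 62R01.

## 1 Introduction

The variables that drive a system are often not the ones that are measured. *Linear causal disentanglement* (LCD) [SSBU23] models this situation by

$$X=FZ,\qquad Z=\Lambda Z+\varepsilon .$$

Here $X\in\mathbb R^p$ is observed, $Z\in\mathbb R^q$ is latent, and the errors $\varepsilon_1,\dots,\varepsilon_q$ are independent. The entry $\lambda_{ij}$ of $\Lambda$ is non-zero exactly when $j\to i$ is an edge of a directed acyclic graph (DAG) $\mathcal G$ on $[q]=\{1,\dots,q\}$.

The distribution of $X$ alone does not determine $F$ and $\Lambda$, so one collects further data under interventions. Leyes Carreno, Meroni and Seigal [LMS24, Theorem 1.5] showed that one perfect intervention per node identifies a generic model with non-Gaussian errors, for all $p,q\ge2$. They also showed that this is optimal when each intervention has a single target.

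Their count of $q$ experiments does not decrease when more variables are measured. In this paper we allow several unknown targets per intervention and find the exact trade-off between measurements and experiments.

**The setup.** Throughout, $p,q\ge2$.

**Definition 1.1.** A *design* is a list of target sets $T_1,\dots,T_K\subseteq[q]$. Context $0$ is observational, with $T_0=\emptyset$. In context $k$, a *perfect intervention* replaces the rows of $\Lambda$ indexed by $T_k$ with zeros, giving a matrix $\Lambda^{(k)}$. It also changes the error laws at the nodes of $T_k$, and no others.

A *model* consists of $\mathcal G$, $F$, $\Lambda$, a design, and error laws. For $k=0,\dots,K$ we observe the distribution of

$$X^{(k)}=A^{(k)}\varepsilon^{(k)},\qquad A^{(k)}=F(I-\Lambda^{(k)})^{-1},$$

where $\varepsilon^{(k)}$ has independent entries. A node that is targeted several times may receive a different error law each time. We write $f_j$ and $a_j^{(k)}$ for the columns of $F$ and $A^{(k)}$, and $\kappa_d$ for the $d$-th cumulant. All models satisfy the following counterpart of [LMS24, Assumption 1.2].

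**Assumption 1.2.**

- (a) Each $\varepsilon_j^{(k)}$ is centered, has moments of all orders, and is neither Gaussian nor constant.
- (b) The columns of each $A^{(k)}$ are pairwise linearly independent.
- (c) If $j\in T_k$, then $\kappa_d(\varepsilon_j^{(k)})\ne\kappa_d(\varepsilon_j^{(0)})$ for some $d\ge q-1$.

The errors may be symmetric, and different nodes may have the same error law. Given the DAG, the design and the error laws, *generic* means that $F$ and the edge weights lie outside a proper algebraic set. Condition (b) holds generically, as one sees by setting $\Lambda=0$.

**Remark 1.3 (Equivalence).** Two models are *equivalent* if, after relabelling the nodes, they have the same design and satisfy $\widetilde F=FD$ and $\widetilde\Lambda=D^{-1}\Lambda D$ for an invertible diagonal matrix $D$. A model is *identifiable* in a class if every member of the class with the same observed distributions is equivalent to it. The competing models need not be generic. By (b), two models with $\widetilde A^{(0)}=A^{(0)}$ and $\widetilde\Lambda\ne\Lambda$ are inequivalent.

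Let $J_j=\{k: j\in T_k\}$. The *signature* of node $j$ is the indicator vector $m_j\in\mathbb R^K$ of $J_j$. For $S\subseteq[q]$ and $J\subseteq[K]$, put

$$V_S=\operatorname{span}\{m_i:i\in S\},\qquad \mathbb R^J=\operatorname{span}\{e_k:k\in J\}\subseteq\mathbb R^K.$$

**Definition 1.4.** The *surplus* of a non-empty set $S\subset[q]$ at a node $j\notin S$ is

$$\sigma(S,j)=p\dim V_S-\dim(V_S\cap\mathbb R^{J_j})-|S|.$$

Let $\Delta\in\{1,2,\dots,\infty\}$. A design is *$\Delta$-admissible* if every node is targeted at least once and, when $q>p$, all surpluses with $|S|\le\Delta$ are positive. The class $\mathcal M_\Delta$ consists of all models, with any number of latent nodes, whose design is $\Delta$-admissible and whose DAG has out-degree at most $\Delta$.

The design with one single-node intervention per node has $\sigma(S,j)=(p-1)|S|$. Thus $\mathcal M_\infty$ includes the setting of [LMS24, Theorem 1.5]. Identifiability in $\mathcal M_\infty$ recovers $q$, the targets, $\mathcal G$, $F$ and every $\Lambda^{(k)}$.

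**Main results.** The first theorem gives the optimal number of interventions.

**Theorem 1.5.** *Let $q>2p$ and $K^*=\lceil (q+2)/p\rceil$.*

1. *There is an $\infty$-admissible design with $K^*$ perfect interventions. For every DAG and all error laws, a generic model with this design is identifiable in $\mathcal M_\infty$.*
2. *For every design with fewer than $K^*$ interventions, there are a DAG and error laws for which a generic model is not identifiable, even among models with the same DAG and design.*

*If $q\le p$, the conclusion of part 1 holds with a single intervention.*

For example, $98$ latent variables seen through $10$ measurements require $10$ interventions in place of $98$. Remark 3.5 treats the range $p<q\le2p$. Part 1 follows from a criterion for arbitrary designs.

**Theorem 1.6.** *Let $\Delta\in\{1,2,\dots,\infty\}$.*

1. *Fix a $\Delta$-admissible design, a DAG of out-degree at most $\Delta$, and error laws. Then a generic model is identifiable in $\mathcal M_\Delta$.*
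2. *Suppose a design has $\sigma(S,j)<0$ for some $S,j$ with $|S|\le\Delta$. Then every model with this design and the empty DAG shares its distributions with infinitely many inequivalent models that have the same design and out-degree at most $\Delta$.*

An untargeted node has negative surplus. Hence for $q\le p$ a design works for all DAGs if and only if it targets every node. Disjoint target sets also have an exact criterion.

**Corollary 1.7.** *Let $q>p$, and let $T_1,\dots,T_K$ partition $[q]$. If all $|T_k|\le p-1$, then generic models are identifiable in $\mathcal M_\infty$. If some $|T_k|\ge p$, then identifiability fails as in Theorem 1.5(2).*

Taking all $|T_k|=1$ gives the sufficiency statement of [LMS24, Theorem 1.5]. Sparse graphs need still fewer interventions.

**Theorem 1.8.** *Let $1\le\Delta\le q-1$.*

1. *If $\Delta\le p-2$, a single intervention on all nodes is $\Delta$-admissible, however large $q$ is.*
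2. *If $\Delta\ge p-1$, there is a $\Delta$-admissible design with $K\le 2\Delta/p+4\log_2(q/p)+17$.*
3. *If $\Delta\ge p-1$ and a design has $K<\max\{\Delta/p,\log_2(1+q/p)\}$, then generic identifiability fails, for some DAG and error laws, among the models with that design and out-degree at most $\Delta$.*

**Related work.** The closest work is [LMS24], whose bound of $q$ is, to our knowledge, the best previous one for LCD with $q>p$. From that paper we take two ideas: decomposing the cumulants of each context, and treating $F=A^{(k)}(I-\Lambda^{(k)})$ as a linear system. Its rank-one test for aligning the decompositions relies on single targets. Proposition 2.5 is our replacement for that test.

Unknown multi-node interventions have been studied for injective mixing. Varıcı et al. [VAST24] allow nonlinear latent mechanisms and require linearly independent signatures, so that $K\ge q$. Bing et al. [BNWR24] and Lee, Jin and Aragam [LJA26] use $O(\log q)$ interventions that make their targets constant. Cao et al. [CHYGL26] obtain the count $\lceil\log_2(q+1)\rceil$ for invertible nonlinear mixing from paired samples. Logarithmic counts go back to Eberhardt, Glymour and Scheines [EGS05] for observed variables. These papers concern other model classes. Theorem 1.5 shows that non-Gaussian LCD behaves differently: one intervention suffices when $q\le p$, while for fixed $p$ the number grows linearly in $q$.

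Using acyclicity to resolve the ambiguities of independent component analysis is due to Shimizu et al. [SHHK06]. When $q\le p$ and one intervention is known to target every node, our result is essentially their argument. Jin and Syrgkanis [JS23] align independent components across contexts by assuming distinct error laws, which we do not assume. Removing sinks one at a time is a standard strategy, used for instance in [CHYGL26]. Computing generic ranks by matroid partition is a technique from rigidity theory [Whi88].

**Outline.** Section 2 matches the columns recovered in different contexts. Section 3 proves the main results. Section 4 describes a recovery procedure, and Section 5 lists open problems.

## 2 Cumulants across contexts

### 2.1 One context at a time

The next lemma is a form of the identifiability of overcomplete independent component analysis; see [EK04] and [LMS24, Section 2.1]. It uses Marcinkiewicz's theorem [Mar39]: a variable with all moments and only finitely many non-zero cumulants is Gaussian or constant.

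**Lemma 2.1.** *Suppose two models have the same observed distributions. Then $\widetilde q=q$, and there are permutations $\pi_k$ of $[q]$ and non-zero scalars $t_{jk}$ such that, for all $j,k$ and all $d\ge q-1$,*

$$\widetilde a_j^{(k)}=t_{jk}\,a^{(k)}_{\pi_k(j)},\qquad t_{jk}^d\,\kappa_d(\widetilde\varepsilon_j^{(k)})=\kappa_d(\varepsilon^{(k)}_{\pi_k(j)}).\tag{1}$$

*Proof.* If $n$ vectors are pairwise independent and $d\ge n-1$, their $d$-th tensor powers are linearly independent. Indeed, for each vector there is a product of $d$ linear forms that vanishes on all the others and not on it.

Fix $k$ and omit it from the notation. For every $d$, multilinearity of cumulants and independence of the errors give

$$\sum_{j=1}^q\kappa_d(\varepsilon_j)\,a_j^{\otimes d}=\sum_{j=1}^{\widetilde q}\kappa_d(\widetilde\varepsilon_j)\,\widetilde a_j^{\otimes d}.$$

Each error has a non-zero cumulant of some order $d\ge q+\widetilde q$. Hence every column of either model is parallel to a column of the other. By Assumption 1.2(b), this correspondence is a bijection. Only $q$ directions occur, so we may compare coefficients for every $d\ge q-1$. ∎

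### 2.2 Matching columns

We compare all contexts at once in $\mathbb R^K\otimes\mathbb R^p$. Write $m_{ik}$ for the $k$-th entry of $m_i$, and define

$$u_i=\sum_{k=1}^K e_k\otimes\big(a_i^{(0)}-(1-m_{ik})\,a_i^{(k)}\big).$$

Since $\mathcal G$ is acyclic, $a_i^{(k)}$ and $u_i$ are polynomials in $F$ and the edge weights. At $\Lambda=0$ we have $a_i^{(k)}=f_i$ and $u_i=m_i\otimes f_i$. Let $\operatorname{ch}(j)$ denote the set of children of $j$.

**Lemma 2.2.** *For every node $j$,*

$$\sum_{k=1}^K e_k\otimes\big(a_j^{(0)}-a_j^{(k)}\big)=\sum_{i\in\operatorname{ch}(j)}\lambda_{ij}\,u_i.\tag{2}$$

*Proof.* Column $j$ of $F=A^{(k)}(I-\Lambda^{(k)})$ reads $f_j=a_j^{(k)}-\sum_i(1-m_{ik})\lambda_{ij}a_i^{(k)}$. Subtract this from $f_j=a_j^{(0)}-\sum_i\lambda_{ij}a_i^{(0)}$. ∎

We use the matroid partition theorem of Edmonds and Fulkerson [EF65]. Let $r_1,\dots,r_p$ be the rank functions of matroids on a finite set $C$. The theorem states that $C$ is a disjoint union of sets $C_1,\dots,C_p$, with $C_s$ independent in the $s$-th matroid, if and only if $|S|\le\sum_s r_s(S)$ for all $S\subseteq C$.

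Fix a basis $g_1,\dots,g_p$ of $\mathbb R^p$.

**Lemma 2.3.** *Let $C\subseteq[q]$, and let $Y_1,Y_2$ be subspaces of $\mathbb R^K$ with*

$$|S|+\dim(V_S\cap Y_1)+\dim(V_S\cap Y_2)\le p\dim V_S\quad\text{for all }S\subseteq C.\tag{3}$$

*Then there are vectors $f_i\in\mathbb R^p$, $i\in C$, such that the $m_i\otimes f_i$ are linearly independent modulo $Y_1\otimes g_1+Y_2\otimes g_2$.*

*Proof.* Put $Y_s=0$ for $s\ge3$. The images of the signatures in $\mathbb R^K/Y_s$ define a matroid with rank function $r_s(S)=\dim V_S-\dim(V_S\cap Y_s)$. By (3), the partition theorem applies. Set $f_i=g_s$ for $i\in C_s$. The quotient space is $\bigoplus_s(\mathbb R^K/Y_s)\otimes g_s$, and the vectors indexed by $C_s$ are independent in its $s$-th summand. ∎

A competing model proposes, for each node, a set of children, a set of contexts that target it, and a column in each context. We record such a proposal as follows.

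**Definition 2.4.** A *match* consists of a node $j$, sets $C\subseteq[q]\setminus\{j\}$ and $J\subseteq[K]$, nodes $\ell_1,\dots,\ell_K\notin C$, non-zero scalars $t_1,\dots,t_K$, and a vector $\mu\in\mathbb R^C$, subject to three conditions.

- **(M1)** $\sum_{k=1}^K e_k\otimes(a_j^{(0)}-t_k\,a_{\ell_k}^{(k)})=\sum_{i\in C}\mu_iu_i$.
- **(M2)** We have $k\notin J$ if and only if $t_k^d\,\kappa_d(\varepsilon_j^{(0)})=\kappa_d(\varepsilon_{\ell_k}^{(k)})$ for all $d\ge q-1$.
- **(M3)** If $q>p$, then $|S|+\dim(V_S\cap\mathbb R^J)<p\dim V_S$ for all non-empty $S\subseteq C$.

The main step of the paper is that, generically, every match is correct.

**Proposition 2.5.** *Fix a DAG, error laws, and a design that targets every node. For generic parameters, every match satisfies*

$$\ell_k=j,\quad t_k=1\quad(k\in[K]),\qquad J=J_j,\qquad \operatorname{ch}(j)\subseteq C,\qquad\mu_i=\lambda_{ij}\quad(i\in C).$$

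*Proof.* The *type* of a match is the tuple $(j,C,J,(\ell_k)_{k\in[K]},(t_k)_{k\notin J})$. The variable $\varepsilon_j^{(0)}$ has a non-zero cumulant of order at least $q-1$. So, given $j$, $k\notin J$ and $\ell_k$, condition (M2) allows at most two values of $t_k$. All types therefore belong to a finite list that does not depend on $(F,\Lambda)$.

For each type on the list, define

$$y_k=e_k\otimes a_{\ell_k}^{(k)}\quad(k\in J),\qquad x=\sum_{k=1}^Ke_k\otimes a_j^{(0)}-\sum_{k\notin J}t_k\,e_k\otimes a_{\ell_k}^{(k)}.$$

Let $N$ be the matrix with columns $u_i$ for $i\in C$, $y_k$ for $k\in J$, and $x$. Its entries are polynomials in the parameters. Our genericity condition is that, for every type, each minor of $N$ that is not the zero polynomial is non-zero at the true parameters.

Now fix a match. Condition (M1) says that

$$x=\sum_{k\in J}t_ky_k+\sum_{i\in C}\mu_iu_i.\tag{4}$$

By genericity, **the columns of $N$ are then dependent for every $F$ and all weights on the edges of $\mathcal G$**, including zero weights.

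We will contradict this by applying Lemma 2.3. In each application, either $Y_2=0$ or $|C|\le q-2$, and

$$\dim(V\cap Y_1)+\dim(V\cap Y_2)\le\dim(V\cap\mathbb R^J)+1\quad\text{for all subspaces }V\subseteq\mathbb R^K.\tag{5}$$

These properties imply (3). For $q>p$ this follows from (5) and (M3). For $q\le p$, a non-empty $S\subseteq C$ has $\dim V_S\ge1$. Then (3) holds because $|S|\le p-1$ when $Y_2=0$, and $|S|\le p-2$ otherwise.

*Step 1: $\ell_k=j$ and $t_k=1$ for $k\notin J$.* Suppose this fails for some $k\notin J$. Choose non-zero scalars $\alpha_\ell$, $\ell\notin C$, with $\alpha_j\ne t_k\alpha_{\ell_k}$. Set $\Lambda=0$ and $f_\ell=\alpha_\ell g_1$ for $\ell\notin C$. Then $x=\xi\otimes g_1$ with $\xi\notin\mathbb R^J$. The last $|J|+1$ columns of $N$ form a basis of $Y_1\otimes g_1$, where $Y_1=\mathbb R^J+\mathbb R\xi$. Inequality (5) holds with $Y_2=0$. Lemma 2.3 supplies the remaining vectors $f_i$, $i\in C$, so that all columns of $N$ are independent. This is a contradiction.

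*Step 2: $\ell_k=j$ for $k\in J$.* Suppose that $J'=\{k\in J:\ell_k\ne j\}$ is non-empty. Then $|C|\le q-2$. Set $\Lambda=0$, $f_j=g_1$, and $f_\ell=g_2$ for the other $\ell\notin C$. By Step 1, $x=\mathbf 1_J\otimes g_1$, where $\mathbf 1_J$ is the indicator vector of $J$. The last $|J|+1$ columns of $N$ form a basis of $Y_1\otimes g_1+Y_2\otimes g_2$, where

$$Y_1=\mathbb R^{J\setminus J'}+\mathbb R\mathbf 1_J,\qquad Y_2=\mathbb R^{J'}.$$

We have $Y_1+Y_2=\mathbb R^J$ and $Y_1\cap Y_2=\mathbb R\mathbf 1_{J'}$. The dimension formula for $(V\cap Y_1)+(V\cap Y_2)$ gives (5). Lemma 2.3 again yields a contradiction.

By Steps 1 and 2 and Lemma 2.2, we now have the polynomial identity

$$x-\sum_{k\in J}y_k=\sum_{i\in\operatorname{ch}(j)}\lambda_{ij}u_i.\tag{6}$$

*Step 3: $\operatorname{ch}(j)\subseteq C$.* Suppose $h\in\operatorname{ch}(j)\setminus C$. Then $|C|\le q-2$. Set all edge weights except $\lambda_{hj}$ to zero. By (6), the vectors $u_i$ $(i\in C)$, $y_k$ $(k\in J)$ and $u_h$ are dependent for every $F$ and every $\lambda_{hj}\ne0$. By continuity they are dependent at $\Lambda=0$ too. There, take $f_j=g_1$ and $f_h=g_2$. Since $m_h\ne0$, the $y_k$ and $u_h$ form a basis of $Y_1\otimes g_1+Y_2\otimes g_2$, with $Y_1=\mathbb R^J$ and $Y_2=\mathbb Rm_h$. Inequality (5) holds, and Lemma 2.3 gives a contradiction.

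*Step 4: the coefficients.* Apply Lemma 2.3 with $Y_1=\mathbb R^J$ and $Y_2=0$, at $\Lambda=0$ and $f_j=g_1$. It shows that the $u_i$ $(i\in C)$ and $y_k$ $(k\in J)$ are independent for some parameters. By genericity they are independent at the true parameters. Comparing (4) with (6) gives $t_k=1$ for $k\in J$ and $\mu_i=\lambda_{ij}$ for $i\in C$.

Finally, (M2) now says that $k\notin J$ exactly when $\varepsilon_j^{(k)}$ and $\varepsilon_j^{(0)}$ have the same cumulants of all orders $d\ge q-1$. Assumption 1.2(c) gives $J=J_j$. ∎

## 3 Recovery via multi-node interventions

### 3.1 Admissible designs

*Proof of Theorem 1.6(1).* Take parameters that are generic in the sense of Proposition 2.5. Consider a second model in $\mathcal M_\Delta$ with the same distributions, and mark its data with tildes. Apply Lemma 2.1. After relabelling and rescaling the second model, we may assume that $\pi_0$ is the identity and all $t_{j0}=1$.

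Order the nodes so that children in $\widetilde{\mathcal G}$ precede their parents. We prove by induction along this order that

$$\pi_k(j)=j,\quad\widetilde a_j^{(k)}=a_j^{(k)}\ \text{ for all }k,\qquad\widetilde m_j=m_j,\qquad\widetilde\lambda_{ij}=\lambda_{ij}\ \text{ for all }i.\tag{7}$$

Let $C$ be the set of children of $j$ in $\widetilde{\mathcal G}$. By induction, $\widetilde m_i=m_i$ and $\widetilde u_i=u_i$ for $i\in C$. Put

$$J=\widetilde J_j,\qquad\ell_k=\pi_k(j),\qquad t_k=t_{jk},\qquad\mu_i=\widetilde\lambda_{ij}.$$

Each $\pi_k$ fixes $C$ pointwise, so $\ell_k\notin C$. Lemma 2.2 for the second model gives (M1). Equation (1) and Assumption 1.2(c) for the second model give (M2). Its design is $\Delta$-admissible and $|C|\le\Delta$, which gives (M3). These data therefore form a match, and Proposition 2.5 yields (7).

The two designs agree and $\widetilde\Lambda=\Lambda$. Hence $\widetilde F=A^{(0)}(I-\Lambda)=F$. ∎

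### 3.2 Too few interventions

Our lower bounds use the *star* with root $j$ and edges $j\to i$ for $i\in S$. Write $\lambda_i=\lambda_{ij}$, allowing zero weights, and $a^{(k)}=a_j^{(k)}$. Then $a_i^{(k)}=f_i$ for $i\ne j$, and

$$a^{(k)}=a^{(0)}-\sum_{i\in S}m_{ik}\lambda_if_i .$$

We use $(f_i)_{i\neq j}$, $a^{(0)}$ and $\lambda$ as parameters. Suppose that $\mu\in\mathbb R^S$ and $z\in\mathbb R^K$ satisfy

$$\sum_{i\in S}\mu_i\,m_i\otimes f_i+\sum_{k=1}^Kz_k\,e_k\otimes a^{(k)}=0.\tag{8}$$

Then replacing $\lambda$ by $\lambda+\mu$ multiplies $a^{(k)}$ by $1+z_k$ and leaves $A^{(0)}$ unchanged.

By *reference errors* we mean centered errors that are uniform at non-targets and Laplace at targets. When $4$ divides $d$, the $d$-th cumulant is negative for a uniform law and positive for a Laplace law. Thus Assumption 1.2(c) survives any rescaling of the Laplace errors.

**Lemma 3.1.** *Let $(\mu,z)$ be a non-zero solution of (8).*

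1. *If $z\in\mathbb R^{J_j}$, then the weights $\lambda+s\mu$, for small $s$, give pairwise inequivalent models with the same design and distributions.*
2. *Assume reference errors. If $z_k\neq-1$ for $k\in J_j$ and $z_k\in\{0,-2\}$ for $k\notin J_j$, then $\lambda+\mu$ gives an inequivalent model with the same design and distributions.*

*Proof.* Divide the error of the root in context $k$ by $1+sz_k$, taking $s=1$ in part 2. The observed distributions do not change. In part 1, only errors at targets change, and Assumption 1.2(c) persists for small $s$. In part 2, the errors at non-targets change at most by a sign, which preserves their laws. Since every $a^{(k)}\ne0$, equation (8) forces $\mu\ne0$. The models are inequivalent by Remark 1.3. ∎

*Proof of Theorem 1.6(2).* View the empty DAG as the star with $\lambda=0$. The left side of (8) is then $\sum_i\mu_i\,m_i\otimes f_i+z\otimes f_j$. This defines a linear map

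$$\mathbb R^S\times(V_S\cap\mathbb R^{J_j})\longrightarrow V_S\otimes\mathbb R^p.$$

It has a non-zero kernel because $\sigma(S,j)<0$. Apply Lemma 3.1(1). ∎

A dimension count does not quite give the lower bound of Theorem 1.5. When the equations and unknowns are equal in number, we must exhibit a second, isolated solution.

**Proposition 3.2.** *Let $q>p$, $pK\le q+1$ and $(K,q)\ne(2,2p-1)$. For every design with $K$ interventions there is a star such that a generic model with reference errors is not identifiable among models with the same DAG and design.*

*Proof.* *Case 1: some node $i$ is never targeted.* Take $S=\{i\}$ and any $j\ne i$. Apply Lemma 3.1(1) to $(\mu,z)=(1,0)$.

*Case 2: every node is targeted exactly once.* Some $T_k$ has at least $p$ elements. Otherwise $q\le(p-1)K$, which contradicts $q>p$ if $K=1$ and $pK\le q+1$ if $K\ge2$. Choose $S\subseteq T_k$ of size $p$, and $j\notin S$. The matrix $F_S$ with columns $f_i$, $i\in S$, is generically invertible. Equation (8) has the solution

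$$z=-2e_k,\qquad\mu=2F_S^{-1}a^{(k)}.$$

Lemma 3.1(2) applies. The new weights $\lambda+\mu=2F_S^{-1}a^{(0)}-\lambda$ are generically non-zero, so the DAG is unchanged.

*Case 3: some node $j$ has $|J_j|\ge2$.* Take $S=[q]\setminus\{j\}$. With $z$ restricted to $\mathbb R^{J_j}$, system (8) has $pK$ equations and $q-1+|J_j|\ge pK$ unknowns. If it has a non-zero solution for all parameters, Lemma 3.1(1) finishes the proof. Otherwise it is square and generically invertible. Then $|J_j|=2$ and $q=pK-1$, so the hypotheses give $K\ge3$. Number the contexts so that $J_j=\{1,2\}$.

By invertibility, (8) generically has a unique solution with

$$z=(t_1-1,\ t_2-1,\ -2,\ 0,\dots,0),$$

and $t_1,t_2,\mu$ are rational functions of the parameters. To use Lemma 3.1(2), we show that $t_1$ is not identically zero. The argument for $t_2$ is symmetric.

Fix generic $f_i$, $i\in S$. The vectors $m_i\otimes f_i$ are a basis of the kernel of a surjection $L:\mathbb R^K\otimes\mathbb R^p\to\mathbb R^2$. Put

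$$L_k(a)=L(e_k\otimes a),\qquad L_0=-\sum_{k=1}^KL_k,\qquad b_k=L_k(a^{(k)}).$$

The tuples $(a^{(0)},\dots,a^{(K)})$ that arise from some $\lambda$ are exactly those with $\sum_{k=0}^Kb_k=0$. Let $W$ be the sum of the images of $L_0,L_4,\dots,L_K$. Then $(a^{(1)},a^{(2)},a^{(3)})$ ranges over the subspace $H\subseteq(\mathbb R^p)^3$ defined by $b_1+b_2+b_3\in W$.

Applying $L$ to (8) gives $t_1b_1+t_2b_2=b_1+b_2+2b_3$. Hence $t_1=Q/\delta$, where

$$Q=\det(b_1+2b_3,\,b_2),\qquad\delta=\det(b_1,b_2).$$

Generic invertibility says that $\delta\not\equiv0$ on $H$. In particular $Q$ is a non-zero polynomial on $(\mathbb R^p)^3$, since it equals $\delta$ when $a^{(3)}=0$. There are three possibilities.

- If $W=\mathbb R^2$, then $H$ is the whole space and $Q\not\equiv0$ on $H$.
- If $W=0$, or $W$ is a line containing the image of $L_2$, then $\det(b_1+b_2+b_3,b_2)=0$ on $H$. Thus $Q=-\delta$ on $H$.
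- Otherwise $W=\ker\nu$ for a linear form $\nu$ with $\nu L_2\ne0$, and $H$ is the hyperplane $\nu(b_1+b_2+b_3)=0$. Since $\nu L_1+\nu L_2+\nu L_3=0$, this equation involves both $a^{(2)}$ and the pair $(a^{(1)},a^{(3)})$. The form $Q$ is bilinear in these two groups of variables, so each linear factor of $Q$ involves only one group. Hence $Q\not\equiv0$ on $H$.

Lemma 3.1(2) therefore gives an inequivalent model for generic parameters. Repeating the construction on the new model uses the scalars $1/t_1,1/t_2$ and returns the original one. The construction is thus a rational involution of the parameter space, and so has Zariski dense image. The new weights are generically non-zero, and the DAG is unchanged. ∎

*Proof of Corollary 1.7.* For a partition, $V_S$ is spanned by the $e_k$ with $T_k\cap S\ne\emptyset$. The space $V_S\cap\mathbb R^{J_j}$ has dimension one if $j$ lies in one of these blocks, and is zero otherwise. If all $|T_k|\le p-1$, then

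$$|S|+\dim(V_S\cap\mathbb R^{J_j})\le\sum_{k:\,T_k\cap S\ne\emptyset}|T_k|\le(p-1)\dim V_S,$$

and Theorem 1.6(1) applies. If some $|T_k|\ge p$, use the construction of Case 2 above. ∎

### 3.3 Optimal designs

By Corollary 1.7, disjoint target sets handle at most $(p-1)K$ nodes when $q>p$. Overlapping sets do better.

**Proposition 3.3.** *Let $K\ge4$ and $p\ge2$, or let $K=3$ and $p\ge3$. There is a design on $pK-2$ nodes whose signatures span $\mathbb R^K$ and whose surpluses are all positive.*

*Proof.* We treat two base cases and then induct on $p$.

*The case $p=2$, $K\ge4$.* Consider the wheel on vertex set $[K]$: a cycle on $K-1$ vertices and a hub joined to each of them. Take one latent node for each of its $2K-2$ edges, and give the edge $\{k,k'\}$ the signature $e_k+e_{k'}$. The signatures of a connected subgraph on $v$ vertices span a space of dimension $v$ if the subgraph is not bipartite. If it is bipartite, they span a space of dimension $v-1$ that contains no coordinate vector. In particular, all the signatures together span $\mathbb R^K$.

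Every proper subgraph of the wheel on $v\ge2$ vertices has at most $2v-3$ edges, as one sees by counting spokes and rim edges separately. The wheel is planar, so a bipartite subgraph on $v\ge3$ vertices has at most $2v-4$ edges.

Let $S$ be a non-empty edge set and $j\notin S$. The number $2\dim V_S-|S|$ is a sum over the connected components of $S$. A non-bipartite component contributes at least $3$, a single edge contributes $1$, and any other bipartite component contributes at least $2$.

If some component is not bipartite, then $\sigma(S,j)\ge3-2$. Otherwise $V_S$ contains no coordinate vector, so $\dim(V_S\cap\mathbb R^{J_j})\le1$. This gives $\sigma(S,j)\ge1$ unless $S$ is a single edge. In that case the intersection is zero and $\sigma(S,j)=1$.

*The case $p=K=3$.* Take the seven signatures

$$100,\quad010,\quad110,\quad110,\quad001,\quad101,\quad011.$$

We check that $|S|+\dim(V_S\cap\mathbb R^{J_j})\le3r-1$, where $r=\dim V_S$.

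- If $r=3$, the left side is at most $6+2$.
- If $r=1$, either $|S|=1$, or $S$ consists of both copies of $110$ and the intersection is zero.
- If $r=2$, the bound is clear for $|S|\le3$. The only plane containing four of the nodes is $z_3=0$. Indeed, another such plane would contain both copies of $110$ and two of the last three signatures, and these span $\mathbb R^3$. If $S$ consists of the first four nodes, then $3\in J_j$ and the intersection has dimension at most one.

*From $p$ to $p+1$.* Add $K$ new nodes with signatures $e_1,\dots,e_K$. Split $S$ into its old nodes $S'$ and its new nodes $S''$. Put $r=\dim V_S$ and $r'=\dim V_{S'}$.

Suppose $j$ is old. Then $|S''|\le r$. If $S'\ne\emptyset$, the induction hypothesis gives

$$|S'|+\dim(V_S\cap\mathbb R^{J_j})\le(pr'-1)+(r-r')<pr.$$

If $S'=\emptyset$, the left side is at most $r<pr$.

Suppose $j$ is new. Then $|S''|+\dim(V_S\cap\mathbb R^{J_j})\le r$, because the left side counts distinct coordinate vectors in $V_S$. Also $|S'|<pr$. This is clear if $S'=\emptyset$, and it follows from the induction hypothesis if $S'$ is non-empty and omits an old node. If $S'$ contains all the old nodes, then $r=K$ and $|S'|=pK-2$.

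In both cases $|S|+\dim(V_S\cap\mathbb R^{J_j})<(p+1)r$. ∎

*Proof of Theorem 1.5.* If $q>2p$, then $K^*\ge3$, and $K^*\ge4$ when $p=2$. Proposition 3.3 gives a design on $pK^*-2\ge q$ nodes. Deleting nodes keeps all remaining surpluses positive, so part 1 follows from Theorem 1.6(1). If $K<K^*$, then $pK\le q+1$, and Proposition 3.2 gives part 2. If $q\le p$, the design $T_1=[q]$ is $\infty$-admissible and Theorem 1.6(1) applies. ∎

**Example 3.4.** Let $p=2$ and $q=6$. Label the latent nodes by the two-element subsets of $\{1,2,3,4\}$, and let intervention $k$ target the three nodes whose label contains $k$. This is the wheel design for $K=4$. It identifies a generic model on any DAG, and no design with three interventions does. With disjoint target sets, six interventions are needed.

**Remark 3.5.** The formula $\lceil(q+2)/p\rceil$ also holds for $p<q\le2p$, except possibly when $q=2p-1$ or $(p,q)=(2,4)$. The lower bound is Proposition 3.2. The upper bound is Corollary 1.7 for $q\le2p-2$, and Proposition 3.3 for $q=2p$ with $p\ge3$. In the exceptional cases, the same results determine the optimum to within one.

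### 3.4 Sparse graphs

*Proof of Theorem 1.8.* For part 1, the design $T_1=[q]$ has $\sigma(S,j)=p-1-|S|$, which is positive when $|S|\le p-2$.

For part 2, note that $q\ge p$, and put

$$n=\left\lceil\frac{\Delta+1}{p}+2\log_2\frac qp\right\rceil+7,\qquad K=2n.$$

Then $K$ satisfies the stated bound. Choose $w_1,\dots,w_q\in\{0,1\}^n$ independently and uniformly, and set $m_i=(w_i,\mathbf 1-w_i)$. For non-empty $U\subseteq[q]$, the affine span of $\{w_i:i\in U\}$ has dimension $\dim V_U-1$. We claim that, with positive probability,

$$|U|<p\dim V_U\quad\text{whenever }1\le|U|\le\Delta+1.\tag{9}$$

If (9) fails with $\dim V_U=r$, then $r\le(\Delta+1)/p$. Moreover, the points $w_i$ of some $(p-1)r$ nodes lie in the affine span of the points of $r$ other nodes. An affine space of dimension at most $r-1$ contains at most $2^{r-1}$ points of $\{0,1\}^n$. For given $r$, the probability of this event is therefore at most

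$$\binom q{pr}\binom{pr}r2^{-(n+1-r)(p-1)r}\le\Big(\frac{2eq}p\,2^{-(n+1-r)/2}\Big)^{pr}\le\Big(\frac e8\Big)^{pr}.$$

The sum over $r\ge1$ is less than one, which proves the claim.

Every vector in $V_S$ has the form $(\beta,c\mathbf 1-\beta)$. If it is supported on $J_j$, then $\beta=cw_j$. Hence $V_S\cap\mathbb R^{J_j}\subseteq\mathbb Rm_j$. Apply (9) to $U=S\cup\{j\}$ if $m_j\in V_S$, and to $U=S$ otherwise. This gives $\sigma(S,j)>0$ for $|S|\le\Delta$.

For part 3, use reference errors. If $pK<\Delta$, take a star with $|S|=\Delta$. System (8) has a non-zero solution with $z=0$, and Lemma 3.1(1) applies.

Suppose instead that $q>p(2^K-1)$. An untargeted node is handled by Case 1 of Proposition 3.2. Otherwise $p+1$ nodes share a non-zero signature. Split them into two nodes $j,h$ and a set $S$ of size $p-1$, and take the star from $j$ to $S$. Its root column is $f_j$ in the contexts of $J_j$ and $a^{(0)}$ in the others. Obtain $S'$ from $S$ by replacing one element with $h$. Generically, $f_j$ and the $f_i$, $i\in S'$, are a basis of $\mathbb R^p$, so

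$$a^{(0)}=t f_j+\sum_{i\in S'}\widetilde\lambda_if_i.$$

Here $t\neq0$ generically, since $t=1$ at $\lambda=0$. Take the star from $j$ to $S'$ with weights $\widetilde\lambda$ and $\widetilde f_j=tf_j$, and divide the Laplace errors at $j$ by $t$. This model has the same design and distributions, and out-degree at most $p-1\le\Delta$. It is inequivalent to the first by Remark 1.3. ∎

## 4 Algorithm

Proposition 2.5 gives a recovery procedure that never backtracks. Its input is the decomposition of the population cumulants in each context: the columns of $A^{(k)}$, in unknown order and scale, with the corresponding error cumulants. The observational decomposition fixes the labels and scales of the latent nodes. In the other contexts, the scalars $t_k$ absorb the unknown scales.

1. Start with an empty set $R$ of resolved nodes.
2. Find a match with $j\notin R$, $C\subseteq R$ and $|C|=\min\{\Delta,|R|\}$, using columns not yet assigned to a node.
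3. Assign the chosen columns, multiplied by the $t_k$, to node $j$. Set $J_j=J$ and $\lambda_{ij}=\mu_i$ for $i\in C$, with all other $\lambda_{ij}=0$. Compute $u_j$ and add $j$ to $R$.
4. Repeat steps 2 and 3 until $R=[q]$. Return the design, $\Lambda$, and $F=A^{(0)}(I-\Lambda)$.

For a generic model in $\mathcal M_\Delta$, step 2 always succeeds. Some $j\notin R$ has all its children in $R$, and its true columns and weights form a match. Every match found is correct by Proposition 2.5.

For fixed $j$ and $C$ there are at most $(3q)^K$ types, and for each type (M1) is a linear system. When $\Delta=\infty$ we have $C=R$, so at most $q^2(3q)^K$ systems are solved in total. The procedure assumes exact input, and we make no claim about its behavior on finite samples.

## 5 Outlook

Theorem 1.6 does not settle all designs whose smallest surplus is zero, and both outcomes occur there. A single intervention on $q=p$ nodes identifies the model. A partition into two blocks of size $p$ does not.

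**Problem 5.1.** Characterize the designs of smallest surplus zero that identify generic models on every DAG.

The boundary cases of Proposition 3.2 use sign changes of symmetric errors, and they rescale a target's errors separately in each context. This suggests that stronger assumptions on the errors could reduce the numerator $q+2$.

**Problem 5.2.** Find the optimal number of interventions when the errors are asymmetric, or when a node receives the same error law whenever it is targeted.

## References

[BNWR24] S. Bing, U. Ninad, J. Wahl and J. Runge. Identifying linearly-mixed causal representations from multi-node interventions. *Conference on Causal Learning and Reasoning*, PMLR 236 (2024), 843–867.

[CHYGL26] H. Cao, Z. Hao, Z. You, L. Guo and T. Li. Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642, 2026.

[EF65] J. Edmonds and D. R. Fulkerson. Transversals and matroid partition. *J. Res. Nat. Bur. Standards* 69B (1965), 147–153.

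[EGS05] F. Eberhardt, C. Glymour and R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *Uncertainty in Artificial Intelligence* (2005), 178–184.

[EK04] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.* 11 (2004), 601–604.

[JS23] J. Jin and V. Syrgkanis. Learning causal representations from general environments: identifiability and intrinsic ambiguity. arXiv:2311.12267, 2023.

[LJA26] I. Lee, T. Jin and B. Aragam. Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

[LMS24] P. Leyes Carreno, C. Meroni and A. Seigal. Linear causal disentanglement via higher-order cumulants. arXiv:2407.04605, 2024.

[Mar39] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.* 44 (1939), 612–618.

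[SHHK06] S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.* 7 (2006), 2003–2030.

[SSBU23] C. Squires, A. Seigal, S. Bhate and C. Uhler. Linear causal disentanglement via interventions. *International Conference on Machine Learning*, 2023. arXiv:2211.16467.

[VAST24] B. Varıcı, E. Acartürk, K. Shanmugam and A. Tajer. Linear causal representation learning from unknown multi-node interventions. *Advances in Neural Information Processing Systems*, 2024. arXiv:2406.05937.

[Whi88] W. Whiteley. The union of matroids and the rigidity of frameworks. *SIAM J. Discrete Math.* 1 (1988), 237–255.
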